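# Real Poles Cost an Iterated Logarithm: Minimax Low-Order System Identification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the impulse response of a linear system with $n$ states, $m$ inputs and $p$ outputs from $N$ rollouts of length $2L+2$. For real diagonalizable systems with bounded parameters, Tadipatri et al. (2025) bound the squared error by $n(p+m)/(NL)$, up to logarithms and a factor that depends on the size of the system. We determine the minimax rate up to absolute constants, with no stability, boundedness or diagonalizability assumption. If $r$ of the poles are non-real and there are enough rollouts, the rate is

$$\frac{\sigma^2}{NL}\Big[n(p+m)+n\ln\Big(1+\frac{\ln L}{n}\Big)+r\ln\Big(1+\frac Lr\Big)\Big].$$

A polynomial-time estimator attains it without knowing $n$ or $r$.

**Keywords:** System identification, Hankel matrices, minimax rates.

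## 1 Introduction

Consider a real system with state $\mathbf x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$ and output noise $\zeta_t$:

$$\mathbf x_{t+1}=A\mathbf x_t+Bu_t,\qquad \mathbf x_1=0,\qquad y_t=C\mathbf x_t+\zeta_t.\tag{LS}$$

We observe $N$ rollouts of length $T=2L+2$, where $L\ge2$. The order $n$ is unknown.

Tadipatri, Haeffele, Agterberg, Ziemann and Vidal (2025, Theorem 3) study the global optimum of a regularized program over diagonal systems. For $N\gtrsim[\hat n(p+m)+\ln(1/\delta)]\ln(NL)$, they bound its squared prediction error by

$$\tilde{\mathcal O}\Big((\sigma^2+\Omega)\,\frac{\hat n(p+m)+\ln(1/\delta)}{NL}\Big).$$

Here $\hat n$ is the order of the optimum and $\Omega$ is an atomic norm of the true system. Their bound requires $A$ to be diagonalizable over $\mathbb R$, and they leave other systems open.

For stable systems of known order, Lee (2022) obtains a rate with numerator $n(p+m+\ln L)\ln L$. Neither result identifies the true dependence on $L$, or shows whether real poles are statistically easier than complex ones.

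**Contributions.**

1. **The exact rate for real poles.** For real spectrum, the optimal numerator is $n(p+m)+n\ln(1+\ln L/n)$. For fixed dimensions it grows like $\ln\ln L$. For $n\ge\ln L$ it has no logarithmic factor.
2. **Every system.** Jordan blocks and instability cost nothing extra, while $r$ non-real poles add $r\ln(1+L/r)$. No norm of the system enters. We prove a matching lower bound.
3. **Fewer rollouts.** For real spectrum, $N\gtrsim n(p+m)+\ln(L/\delta)$ suffices. For any system, so does $N\gtrsim m\ln L\,\ln(mL/\delta)$.
4. **Polynomial time.** The estimator solves a sequence of convex programs and adapts to $n$ and $r$.

**Organization.** Section 2 defines the programs, §3 gives their deterministic guarantees, §4 states the statistical results, and §5 concludes. Proofs and further related work are in the Appendix.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $K_0,K_1,\dots$ are absolute constants. Convolution is written $*$, and $\|\cdot\|_*$ is the nuclear norm. A random vector $\zeta$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. A set $S$ has radius $\operatorname{rad}S=\sup_{x\in S}\|x\|$ and Gaussian width $\mathsf w(S)=\mathbb E\sup_{x\in S}\langle\gamma,x\rangle$, where $\gamma$ is standard Gaussian.

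## 2 Problem Formulation

The target is $g=(g_0,\dots,g_{2L})$, where $g_k=CA^kB$. For a sequence $x$ of $2L+1$ real $p\times m$ matrices, let $G(x)$ be the $T\times T$ block matrix whose $(i,j)$ block is $x_{i-j-1}$ for $i>j$ and zero otherwise.

We take the input covariance to be known. After whitening on its range, it is the identity. The prediction error per time step is then the squared Euclidean norm

$$\|x\|^2=\frac1T\|G(x)\|_F^2=\sum_{k=0}^{2L}\omega_k\|x_k\|_F^2,\qquad \omega_k=\frac{2L+1-k}{T}.$$

Theorem 3 of Tadipatri et al. is printed without the factor $1/T$. Its proof bounds the time average above, and we compare with that reading.

For $n\ge1$ and $0\le r\le n$, let $\mathcal G(n,r)$ contain the sequences realized by a real system with at most $n$ states and at most $r$ non-real eigenvalues, counted with multiplicity. Put

$$\mathsf D(n,r)=n(p+m)+n\ln\Big(1+\frac{\ln L}{n}\Big)+r\ln\Big(1+\frac Lr\Big),$$

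where the last term is zero if $r=0$.

**A weighted Hankel matrix.** Write $L=3M+s$ with $s\in\{0,1,2\}$. Call $h\le M+1$ a *length* if it is a power of two (including $1$) or equals $M+1$. Each length gives two *blocks* $b$ with $h_b=h$:

- a left block, with $I_b=\{0,\dots,h-1\}$ and $c_b=h^{-5/6}$;
- a right block, with $I_b=\{M-h+1,\dots,M\}$ and $c_b=(M+1)^{-1/6}h^{-2/3}$.

There are $\ell\lesssim\ln L$ blocks. With $\iota=1_{\{0,\dots,s\}}$, define

$$v=\sum_bc_b1_{I_b},\qquad w=v^{*3}*\iota,\qquad \chi_b=(c_b1_{I_b})^{*3}*\iota,\qquad \mathcal H(x)=\big[\sqrt{w_iw_j}\,x_{i+j}\big]_{i,j=0}^L.$$

Then $w>0$ on $\{0,\dots,L\}$ and $\sum_b\chi_b\le w$.

**Lemma 1.** *We have $\|\mathcal H(x)\|_F\asymp\|x\|$. Moreover, there is an explicit partition of $\{0,\dots,2L\}$ into sets $J_b$, some possibly empty, such that*

$$(\chi_b*\chi_b)(k)\asymp\|\chi_b\|_1^2/h_b\asymp\omega_k\qquad(k\in J_b).$$

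**Reading a sequence from a matrix.** Let $\alpha=(b,\theta)$ range over the blocks $b$ and the frequencies $\theta=2\pi j/(6h_b)$, $0\le j<6h_b$. There are $O(L)$ such pairs. Within each block, list the frequencies by nondecreasing $|\sin\theta|$. Define

$$\psi_\alpha(t)=\frac{\chi_b(t)e^{\mathrm i\theta t}}{\sqrt{w_t\|\chi_b\|_1}}\quad(0\le t\le L),\qquad \Psi_\alpha=\psi_\alpha\otimes I,$$

where $I$ has size $p$ or $m$ as needed. For an array $Z=(Z_\alpha)$ of complex $p\times m$ matrices and a real matrix $X$ of the size of $\mathcal H(x)$, put

$$(\mathcal SZ)_k=\frac{\|\chi_b\|_1}{6h_b\,(\chi_b*\chi_b)(k)}\operatorname{Re}\sum_\theta Z_{b,\theta}e^{-\mathrm i\theta k}\quad(k\in J_b),\qquad \mathcal R(X)=\mathcal S\big((\Psi_\alpha^\top X\Psi_\alpha)_\alpha\big).$$

**Convex constraint sets.** Fix $(n,r)$. Let $\mathcal M$ contain the arrays $\mu=(\mu_\alpha)$ with entries in $[0,1]$ such that $\mu\le2\nu+2\xi$, for some arrays $\nu,\xi$ with entries in $[0,1]$ satisfying

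$$\nu\text{ is nonincreasing within each block},\qquad\sum_\alpha\nu_\alpha\le K_0(n+\ell),\qquad\sum_\alpha\xi_\alpha\le6r.$$

With $Q$ real symmetric and $0/0=0$, define

$$\begin{aligned}
\mathcal Q&=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le n,\ \exists\mu\in\mathcal M\ \forall\alpha:\ \Psi_\alpha^*Q\Psi_\alpha\preceq\mu_\alpha I\},\\
\mathcal K&=\Big\{\mathcal SZ:\ \sum_\alpha\|Z_\alpha\|_*\le\sqrt n,\ \ \exists\mu\in\mathcal M:\ \sum_\alpha\|Z_\alpha\|_F^2/\mu_\alpha\le1\Big\}.
\end{aligned}$$

Both sets are convex and compact, and $\mathcal K=-\mathcal K$.

**First program.** Given a current estimate $x$, find a relaxed row projector:

$$\min_{Q\in\mathcal Q}\|\mathcal H(x)(I-Q)\|_F.\tag{Q1}$$

**Second program.** Given data $z=\mathcal Ag+\zeta$ with $\mathcal A$ linear, and a radius $e$, refit:

$$\min\big\{\|z-\mathcal Ax'\|^2:\ x'\in\mathcal R(\mathcal H(x)Q)+K_1e\,\mathcal K\big\}.\tag{Q2}$$

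## 3 Convergence certificates of the convex programs

The following statements are proved in Appendix A. The first fixes $K_0$ and the second fixes $K_1$.

**Proposition 1.** *If $g\in\mathcal G(n,r)$, the orthogonal projectors onto the column and row spaces of $\mathcal H(g)$ belong to $\mathcal Q$.*

**Proposition 2.** *Let $g\in\mathcal G(n,r)$ and $\|x-g\|\le e$. If $Q\in\mathcal Q$ solves (Q1) to additive accuracy $e$, then*

$$\mathcal R(\mathcal H(x)Q)-g\in K_1e\,\mathcal K.$$

*Also, $g\in K_1\|g\|\,\mathcal K$.*

**Algorithm 1.** The input is $(z,\mathcal A,n,r,\varepsilon)$. Start from $x=0$ and $e=2\|z\|+4K_1\varepsilon$. While $e\ge32K_1\varepsilon$:

1. Solve (Q1) to accuracy $e$.
2. Replace $x$ by a solution of (Q2) with accuracy $e^2/16$.
3. Halve $e$.

Return $x$.

**Proposition 3.** *Let $z=\mathcal Ag+\zeta$ with $g\in\mathcal G(n,r)$. Suppose that*

$$\|x\|^2\le\|\mathcal Ax\|^2+\frac1{64K_1^2}\quad\text{and}\quad\langle\zeta,\mathcal Ax\rangle\le\varepsilon\qquad\text{for all }x\in\mathcal K.\tag{1}$$

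*Then the output of Algorithm 1 is within $32K_1\varepsilon$ of $g$.*

**Remarks.** The algorithm runs for $O(\ln(2+\|z\|/\varepsilon))$ rounds. Write the programs in the variables $(Q,\mu,\nu,\xi)$ and $(Z,\mu,\nu,\xi)$, omitting $\xi$ when $r=0$. Their feasible sets are polynomially bounded, have efficient separation oracles, and contain balls of inverse-polynomial radius. For a center, take $\nu$ small, positive and strictly decreasing, $\mu=\nu$, $\xi$ small and positive, and either $Z=0$ or $Q$ a small multiple of $I$. The ellipsoid method therefore solves both programs in polynomial time.

**Proof Strategy.** The weighted Hankel map preserves rank and is an isometry up to constants, so a single rank budget serves all time scales. A sequence with real poles changes direction only $O(n)$ times. This places its time–frequency content under a monotone envelope $\nu$ of mass $O(n+\ln L)$. Only the non-real poles, represented by $\xi$, can occupy arbitrary frequencies.

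## 4 Statistical error rates and sample complexities

**Assumption 1 (Data model).** The whitened inputs are i.i.d. across times and rollouts, isotropic and $\kappa$-sub-Gaussian. Conditionally on the inputs, the vector of all noise terms is $\sigma$-sub-Gaussian.

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1/2]$. There is a polynomial-time estimator $\hat g$, using only the data and $(\sigma,\kappa,\delta)$, with the following property. If $g\in\mathcal G(n,r)$ and*

$$N\ge K_2\kappa^4\min\big\{\mathsf D(n,r)+\ln(L/\delta),\ \ m\ln L\,\ln(mL/\delta)\big\},\tag{2}$$

*then with probability at least $1-\delta$,*

$$\|\hat g-g\|^2\lesssim\sigma^2\,\frac{\mathsf D(n,r)+\ln(1/\delta)}{NL}.$$

**Theorem 2.** *Let the inputs be $\mathcal N(0,I)$ and the noise terms $\mathcal N(0,\sigma^2I)$, all independent. Let $1\le n\le L$, let $r\in[0,n]$ be even, and let $\delta\in(0,1/8]$. For every $N$ and every estimator, there is $g\in\mathcal G(n,r)$ such that, with probability at least $\delta$,*

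$$\|\hat g-g\|^2\gtrsim\sigma^2\,\frac{\mathsf D(n,r)+\ln(1/\delta)}{NL}.$$

*Its matrix $A$ can be chosen to have distinct eigenvalues of modulus at most one.*

Taking $r=0$ settles the class studied by Tadipatri et al.

**Corollary 1.** *In the setting of Theorem 2, suppose that $N\gtrsim n(p+m)+\ln(L/\delta)$. At confidence $1-\delta$, the minimax squared error over real diagonalizable systems of order at most $n$ has order*

$$\frac{\sigma^2}{NL}\Big[n(p+m)+n\ln\Big(1+\frac{\ln L}n\Big)+\ln\frac1\delta\Big].$$

*The same holds over all systems of order at most $n$ with real spectrum.*

Indeed, $n\ln(1+\ln L/n)\le\ln L$, so (2) holds.

**Remarks.** The running time is polynomial in $N,L,m,p$ and in the logarithm of the size of the data relative to $\sigma$. The error bound does not depend on this size.

The estimator returns Markov parameters. By the triangle inequality, an approximately nearest member of any model class containing $g$ satisfies the same bound. This gives a state-space model, but we do not claim that this last projection takes polynomial time.

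**Comparison with existing works.** The table gives the squared error at constant confidence, multiplied by the number of samples and divided by $\sigma^2$. The first two rows concern different sampling models.

| Result | Setting | Normalized error |
|---|---|---|
| Lee (2022), Theorem 2.2 | Stable, known order, one long trajectory | $n(p+m+\ln L)\ln L$, plus truncation terms |
| Ostrovskii (2024) | Scalar sequence in white noise | $n\ln L\,\ln^2(en)\ln(eL/n)$ |
| Tadipatri et al. (2025) | Real diagonalizable, bounded parameters | $(1+\Omega/\sigma^2)\,\hat n(p+m)\operatorname{polylog}(NL)$ |
| Theorems 1–2 | Real spectrum | $n(p+m)+n\ln(1+\ln L/n)$, optimal |
| Theorems 1–2 | Any system | $\mathsf D(n,r)$, optimal |

By Theorem 2, a bound valid for all systems of order $2\le n\le L$ must contain $n\ln(1+L/n)$. Hence no guarantee that depends on the system only through its dimensions can give Corollary 1.

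**Proof Strategy.** We show that $\mathsf w(\mathcal K)^2\lesssim\mathsf D(n,r)$. Chaining then verifies (1), and Lepski's method selects the complexity. The lower bound uses real poles at geometrically spaced time scales and complex poles at Fourier frequencies. Appendix B has the details.

## 5 Conclusions

For fixed dimensions, an unknown real pole costs $\ln\ln L$ and an unknown complex pole costs $\ln L$. One polynomial-time estimator attains the resulting minimax rate in all dimensions. We have not treated process noise or determined the smallest number of rollouts for which this rate holds.

## References

- J. A. Cadzow. Signal enhancement: a composite property mapping algorithm. *IEEE Trans. ASSP*, 1988.
- S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015.
- C. Gao, F. Han and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.*, 2020.
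- Z. Harchaoui, A. Juditsky, A. Nemirovski and D. Ostrovsky. Adaptive recovery of signals by convex optimization. *COLT*, 2015.
- E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.
- C. Hegde, P. Indyk and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.
- J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
- H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. *ALT*, 2022. arXiv:2011.10006.
- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
- D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024 (revised 2026).
- V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.
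- Y. Sun, S. Oymak and M. Fazel. Finite sample identification of low-order LTI systems via nuclear norm regularization. *IEEE Open J. Control Syst.*, 2022.
- U. K. R. Tadipatri, B. D. Haeffele, J. Agterberg, I. Ziemann and R. Vidal. Nonconvex linear system identification with minimal state representation. *L4DC*, 2025. arXiv:2504.18791.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. *JMLR*, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- F. Zheng, Y. Jedra and A. Proutière. Minimal order recovery through rank-adaptive identification. arXiv:2506.08720, 2025.

# Appendix

## A Proofs for convergence certificates

### A.1 Proof of Lemma 1

**The partition.** We have $\|\chi_b\|_1^2/h_b=(s+1)^2c_b^6h_b^5$. This has order $1$ for a left block and order $h_b/L$ for a right block. Since $1_{I_b}$ is a convolution factor of $\chi_b$,

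$$\|\chi_b\|_\infty\le\|\chi_b\|_1/h_b.\tag{3}$$

In particular, $\chi_b*\chi_b\le\|\chi_b\|_1^2/h_b$.

Assign $k\le L$ to the left block of least length $h\ge k+1$, or of length $h=M+1$ if $k>M$. In either case $h\asymp k+1$.

- If $k\le M$, then $1_{I_b}^{*6}(k)=\binom{k+5}5\gtrsim h^5$.
- If $k>M$, put $k'=\min(k,3M)$, so that $0\le k-k'\le s$. The sequence $1_{I_b}^{*6}$ is unimodal and symmetric about $3M$. Hence $1_{I_b}^{*6}(k')\ge\binom{M+5}5\gtrsim h^5$.

Thus $(\chi_b*\chi_b)(k)\gtrsim c_b^6h^5\asymp\omega_k$. For $k>L$, apply the same rule to $2L-k$ and use the right block. Then $h\asymp2L+1-k$, and reflection gives the same conclusion.

**The norm.** We have $\|\mathcal H(x)\|_F^2=\sum_k(w*w)(k)\|x_k\|_F^2$ and $w*w\ge\chi_b*\chi_b$. It remains to show that $(w*w)(k)\lesssim\omega_k$.

Split $v=v_-+v_+$ into its left and right blocks. Summing geometric series gives

$$v_-(t)\lesssim(t+1)^{-5/6},\qquad v_+(t)\lesssim(M+1)^{-1/6}(M+1-t)^{-2/3}.$$

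Among six nonnegative integers with sum $k$, one is at least $k/6$. Therefore

$$v_-^{*6}(k)\lesssim(k+1)^{-5/6}\big((k+1)^{1/6}\big)^5=1.$$

For a convolution of $j\ge1$ copies of $v_+$ and $6-j$ copies of $v_-$, use Young's inequality. Take $1/q=1-1/(6+j)$ for each $v_-$ and $1/q=1-2/(6+j)$ for each $v_+$. These six reciprocals sum to $5$, and each factor has $\ell^q$ norm $O((M+1)^{1/q-5/6})$. The convolution is thus $O(1)$ everywhere. Hence $v^{*6}\lesssim1$.

Now let $0\le j\le M/2$. Only indices $t\ge M-j$ contribute to $v^{*6}(6M-j)$, and on these $v$ obeys the bound for $v_+$. The largest-summand argument gives

$$v^{*6}(6M-j)\lesssim(M+1)^{-1}(j+1)^{-2/3}(j+1)^{5/3}=\frac{j+1}{M+1}.$$

This bound also holds for $j>M/2$, since $v^{*6}\lesssim1$. Convolving with $\iota*\iota$ finishes the proof. ∎

We will use the following consequences:

$$\|\psi_\alpha\|_2\le1,\qquad\sum_\alpha|\psi_\alpha^\top a|^2\le6\|a\|_2^2,\qquad\mathcal R(\mathcal H(x))=x,\qquad\|\mathcal SZ\|^2\lesssim\sum_\alpha\|Z_\alpha\|_F^2.\tag{4}$$

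The first follows from $\chi_b\le w$. For the second, $\chi_b$ is supported on at most $3h_b$ consecutive points. Parseval's identity and (3) bound the contribution of block $b$ by $6\sum_t\chi_b(t)|a_t|^2/w_t$, and we sum over $b$.

For the third,

$$\Psi_\alpha^\top\mathcal H(x)\Psi_\alpha=\|\chi_b\|_1^{-1}\sum_k(\chi_b*\chi_b)(k)\,x_ke^{\mathrm i\theta k}.$$

The sum runs over fewer than $6h_b$ consecutive points, which include $J_b$, so Fourier inversion applies. The fourth follows from Parseval's identity on each $J_b$ and Lemma 1. It implies $\operatorname{rad}\mathcal K\lesssim1$.

### A.2 Proof of Proposition 1

Let $(\mathsf Sf)(t)=f(t+1)$ act on complex sequences indexed by $t\ge0$. Factor the characteristic polynomial of $A$ as $q_1q_2$, where $q_1$ has the real roots and $q_2$ the others. Put $V_j=\ker q_j(\mathsf S)$ and $V=V_1+V_2=\ker(q_1q_2)(\mathsf S)$. These spaces are invariant under shifts and conjugation, and $\dim V_2\le r$.

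Write $(f,\phi)=\sum_tf(t)\phi(t)$. For a finitely supported weight $a\ge0$, and $\phi$ supported where $a>0$, put

$$\|f\|_a^2=\sum_t a_t|f(t)|^2,\qquad|\phi|_a^2=\sum_t|\phi(t)|^2/a_t.$$

Cauchy–Schwarz gives

$$|(f,\phi)|\le\|f\|_a|\phi|_a,\qquad|\phi*\phi'|_{a*a'}\le|\phi|_a|\phi'|_{a'}.\tag{5}$$

Let $P_j$ be the orthogonal projector onto $\sqrt v\,V_j\subset\mathbb C^{M+1}$. It is a real matrix. Define

$$\phi_\alpha(t)=\sqrt{c_b/h_b}\;1_{I_b}(t)e^{\mathrm i\theta t},\qquad\beta_{j,\alpha}=\|P_j(\phi_\alpha/\sqrt v)\|_2^2.$$

Then $\beta_{j,\alpha}\le|\phi_\alpha|_v^2\le1$.

**Step 1: non-real poles.** Parseval's identity gives $\sum_\alpha|(f,\phi_\alpha)|^2=6\|f\|_v^2$. Summing over an orthonormal basis of $\sqrt v\,V_2$ gives $\sum_\alpha\beta_{2,\alpha}\le6r$. Take $\xi_\alpha=\beta_{2,\alpha}$.

**Step 2: real poles.** Let $f\in V_1$ be real. Its even and odd subsequences, and their first differences, are annihilated by $\prod_i(\mathsf S-a_i^2)$, where the $a_i$ are the roots of $q_1$.

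Each factor removes at most one sign change, with zeros ignored. For $a_i=0$, it deletes one term. For $a_i\ne0$, it takes first differences between two positive rescalings, and the discrete Rolle theorem applies. Each of these four sequences therefore has at most $n$ sign changes.

Consequently, $\{0,\dots,M\}$ splits into $O(n+\ell)$ progressions $\pi$ of step two with the following properties. On each, $f$ is monotone and does not change sign. Each is either contained in or disjoint from any given $I_b$.

On such a progression,

$$|\sin\theta|^{1/2}\,\Big|\sum_{t\in\pi}f(t)e^{\mathrm i\theta t}\Big|\lesssim\|f1_\pi\|_2.\tag{6}$$

To see this, assume $\sin\theta\ne0$ and let $\tau=\lceil1/|\sin\theta|\rceil$. The $\tau$ terms at the end where $|f|$ is largest contribute at most $\sqrt\tau\|f1_\pi\|_2$. Any remaining terms have modulus at most $\|f1_\pi\|_2/\sqrt\tau$. Partial sums of $e^{2\mathrm i\theta j}$ have modulus at most $\tau$, so Abel summation bounds their contribution by the same quantity.

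Let $n_b=\max_\theta h_b|\sin\theta|\,\beta_{1,(b,\theta)}$, attained at $\theta_b$. For arbitrary signs, put

$$\Phi=\sum_b\pm\sqrt{h_b|\sin\theta_b|}\;\phi_{b,\theta_b}.$$

The geometric decay of $c_b$ on each side gives $\sum_{b:\,t\in I_b}\sqrt{c_b}\lesssim\sqrt{v(t)}$. Since $v$ is constant on each $\pi$, (6) yields

$$|(f,\Phi)|\lesssim\sum_\pi\sum_{b:\,\pi\subset I_b}\sqrt{c_b}\,\|f1_\pi\|_2\lesssim\sum_\pi\|f1_\pi\|_v\lesssim\sqrt{n+\ell}\,\|f\|_v.$$

Taking real and imaginary parts extends this to all $f\in V_1$. Hence $\|P_1(\Phi/\sqrt v)\|_2^2\lesssim n+\ell$. Averaging over the signs gives $\sum_bn_b\lesssim n+\ell$.

Set

$$\nu_{b,\theta}=\min\Big\{1,\Big(\frac{n_b+1}{h_b|\sin\theta|}\Big)^2\Big\}\ \ge\ \beta_{1,(b,\theta)}^2.$$

This array is nonincreasing within each block. Each frequency lies at distance $\pi j/(3h_b)$ from $\pi\mathbb Z$ for some integer $j\ge0$, and then $h_b|\sin\theta|\ge2j/3$. At most four frequencies share a value of $j$. Thus $\sum_\theta\nu_{b,\theta}\lesssim n_b+1$, and $\sum_\alpha\nu_\alpha\le K_0(n+\ell)$ for an absolute $K_0$.

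**Step 3: combining the poles.** Fix $\alpha$, and put $\phi=\phi_\alpha$ and $\rho_j=\sqrt v\,P_j(\phi/\sqrt v)$. Then $|\rho_j|_v^2=\beta_{j,\alpha}$ and $|\phi-\rho_j|_v\le1$, and $\phi-\rho_j$ annihilates $V_j$.

Let $\phi_0(t)=\iota(t)e^{\mathrm i\theta t}/\sqrt{s+1}$. Then $|\phi_0|_\iota=1$ and $\sqrt w\,\psi_\alpha=\phi^{*3}*\phi_0$. Expand

$$\phi^{*3}=(\phi+\rho_1)*(\phi-\rho_1)*(\phi-\rho_2)+\rho_1*\rho_1*(\phi-\rho_2)+\phi*\phi*\rho_2.$$

By shift invariance, the first term annihilates $V$, and still does after convolution with $\phi_0$. Applying (5) to the other two terms gives

$$|(f,\sqrt w\,\psi_\alpha)|\le\big(\beta_{1,\alpha}+\sqrt{\beta_{2,\alpha}}\big)\|f\|_w\qquad(f\in V).$$

Let $P_V$ be the projector onto $\sqrt w\,V$, and put $\mu_\alpha=\|P_V\psi_\alpha\|_2^2\le1$. We have shown that $\mu\le2\nu+2\xi$, so $\mu\in\mathcal M$.

The columns of $\mathcal H(g)$ have the form $(\sqrt{w_t}\,CA^ta)_{t\le L}$. Their projector $P$ therefore has trace at most $n$. By Cayley–Hamilton, $P\preceq P_V\otimes I$. Hence $P\in\mathcal Q$. The transposed system gives the claim for the row space. ∎

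### A.3 Proof of Proposition 2

We first show that, for $Q\in\mathcal Q$ and any real $E$ of compatible size,

$$\mathcal R(EQ)\in6\|E\|_F\,\mathcal K\qquad\text{and}\qquad\mathcal R(QE)\in6\|E\|_F\,\mathcal K.\tag{7}$$

Put $Z_\alpha=(\Psi_\alpha^\top E)(Q\Psi_\alpha)$. By Cauchy–Schwarz and (4),

$$\sum_\alpha\|Z_\alpha\|_*\le\sum_\alpha\|\Psi_\alpha^\top E\|_F\|Q\Psi_\alpha\|_F\le6\|E\|_F\|Q\|_F\le6\sqrt n\,\|E\|_F.$$

Since $Q^2\preceq Q$, we have $\|Q\Psi_\alpha\|_{\rm op}^2\le\mu_\alpha$. Hence $\sum_\alpha\|Z_\alpha\|_F^2/\mu_\alpha\le6\|E\|_F^2$. This proves the first inclusion, and the second is symmetric.

Let $P$ and $Q_0$ be the column and row projectors of $\mathcal H(g)$. Put $F=\mathcal H(x-g)$, so that $\|F\|_F\lesssim e$. By Proposition 1, $Q_0$ is feasible for (Q1). Thus

$$\|\mathcal H(x)(I-Q)\|_F\le\|F(I-Q_0)\|_F+e\lesssim e.$$

It follows that $E=\mathcal H(x)Q-\mathcal H(g)$ satisfies $\|E\|_F\lesssim e$. Since $(I-P)\mathcal H(g)=0$,

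$$E=PE+(I-P)FQ.$$

Apply (7) to both terms and use $\mathcal R(\mathcal H(g))=g$. The last claim follows from (7) and $g=\mathcal R(P\mathcal H(g))$. ∎

### A.4 Proof of Proposition 3

We show that $\|x-g\|\le e$ at the start of every round and at termination.

Since $g\in K_1\|g\|\mathcal K$ and $\mathcal K$ is symmetric, (1) gives

$$\|g\|\le2\|\mathcal Ag\|,\qquad\|\mathcal Ag\|^2\le\|z\|\|\mathcal Ag\|+K_1\varepsilon\|g\|.$$

Hence $\|g\|\le2\|z\|+4K_1\varepsilon$, which is the initial claim.

In each round, Proposition 2 makes $g$ feasible for (Q2). The new error $\Delta$ therefore lies in $2K_1e\mathcal K$. Comparing objective values and using (1),

$$\|\Delta\|^2\le\|\mathcal A\Delta\|^2+\frac{e^2}{16}\le2\langle\zeta,\mathcal A\Delta\rangle+\frac{e^2}8\le4K_1e\varepsilon+\frac{e^2}8\le\frac{e^2}4.$$

At termination, $e<32K_1\varepsilon$. ∎

## B Proofs for statistical bounds

We use four published results. In the first two, $S$ is bounded, symmetric and contains $0$, $R=\operatorname{rad}S$, and $t\ge1$.

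- **(F1)** If $\zeta$ is $\sigma$-sub-Gaussian, then $\sup_{x\in S}\langle\zeta,x\rangle\lesssim\sigma(\mathsf w(S)+R\sqrt t)$ with probability at least $1-2e^{-t}$. This is Talagrand's comparison inequality (Vershynin, 2018, §8.6).
- **(F2)** Let $X^1,\dots,X^N$ be i.i.d. copies of a process on $S$ with $X_0=0$, such that $X_x-X_{x'}$ has sub-Gaussian Orlicz norm $O(\kappa\|x-x'\|)$. Put $\Gamma=\mathsf w(S)^2+R^2t$. With probability at least $1-e^{-t}$,
$$\sup_{x\in S}\Big|\frac1N\sum_i(X_x^i)^2-\mathbb EX_x^2\Big|\lesssim\kappa^2\big(R\sqrt{\Gamma/N}+\Gamma/N\big).$$
This is Dirksen (2015, Theorem 5.5) combined with the majorizing measure theorem.
- **(F3)** A random walk started at $0$, with i.i.d. increments of mean $-a<0$ and variance $\varsigma^2$, has expected supremum at most $\varsigma^2/(2a)$ (Kingman, 1962).
- **(F4)** For independent centered symmetric $d\times d$ matrices $Y_i\preceq I$ and $a>0$,
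$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge a\Big)\le d\exp\Big(-\frac{a^2/2}{\|\sum_i\mathbb EY_i^2\|_{\rm op}+a/3}\Big)$$
(Tropp, 2012, Theorem 1.4).

### B.1 The Gaussian width

**Lemma 2.** *Let $\mathcal A$ be linear, with $\|\mathcal Ax\|\lesssim\|x\|$ whenever $x$ is supported in a single $J_b$. Then $\mathsf w(\mathcal A\mathcal K)^2\lesssim\mathsf D(n,r)$.*

*Proof.* Regard the arrays $Z$ as a real Euclidean space, and let $\Xi=(\mathcal A\mathcal S)^*\gamma$. By (4), each block $\Xi_b=(\Xi_{b,\theta})_\theta$ has covariance of norm $O(1)$. After rescaling by a constant, we may assume that this norm is at most $1$. Put

$$\eta=\frac n{n+\ell},\qquad\tau=4(\sqrt p+\sqrt m)+2\sqrt{\ln(1/\eta)},\qquad\lambda=2\ln(1+L/r).$$

Let $Y_\alpha$ be the squared Frobenius distance from $\Xi_\alpha$ to the operator-norm ball of radius $\tau$. Split $\Xi_\alpha$ into its projection onto this ball and a remainder. For every $Z$ in the definition of $\mathcal K$,

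$$\langle\Xi,Z\rangle\le\tau\sqrt n+\Big(\sup_{\mu\in\mathcal M}\sum_\alpha\mu_\alpha Y_\alpha\Big)^{1/2}.\tag{8}$$

A nonincreasing sequence in $[0,1]$ is a convex combination of indicators of initial segments. Indexing each block in its listed order, we get

$$\frac12\sum_\alpha\mu_\alpha Y_\alpha\le4\eta K_0(n+\ell)+\sum_b\max_{k\ge0}\sum_{j=1}^k(Y_{b,j}-4\eta)+6r\lambda+\sum_\alpha(Y_\alpha-\lambda)_+.\tag{9}$$

The last two terms are omitted if $r=0$.

Each random summand in (9) is a convex function of one block $\Xi_b$. By Jensen's inequality, its expectation can only increase if $\Xi_b$ is replaced by a standard Gaussian array.

For that array, the $Y_{b,j}$ are i.i.d., and $\mathbb E\|\Xi_\alpha\|_{\rm op}\le2(\sqrt p+\sqrt m)$. The ball of radius $4(\sqrt p+\sqrt m)$ thus has probability at least $1/2$. Gaussian isoperimetry gives

$$\mathbb P(Y_\alpha>y)\le\exp\Big(-\tfrac12\big(2\sqrt{\ln(1/\eta)}+\sqrt y\big)^2\Big)\le\eta^2e^{-y/2}\qquad(y\ge0).$$

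Hence $\mathbb EY_\alpha\le2\eta^2$, $\mathbb EY_\alpha^2\le8\eta^2$ and $\mathbb E(Y_\alpha-\lambda)_+\le2r/L$. By (F3), each maximum in (9) has expectation at most $2\eta$.

There are $\ell$ blocks and $O(L)$ indices. The right side of (9) therefore has expectation $O(n+r\ln(1+L/r))$. Substitute this into (8), and use $\tau^2n\lesssim\mathsf D(n,0)$. ∎

### B.2 The random inputs

Let $u^i$ stack the inputs of rollout $i$, and put $\mathcal Ux=(NT)^{-1/2}(G(x)u^i)_{i\le N}$. The normalized outputs are $\bar y=\mathcal Ug+\bar\zeta$. Given the inputs, $\bar\zeta$ is $\sigma/\sqrt{NT}$-sub-Gaussian.

**Lemma 3.** *With sufficiently large constants in the conditions on $N$, each statement holds with probability at least $1-\delta/2$.*

1. *If $N\gtrsim\kappa^4(m+\ln(L/\delta))$, then $\mathcal U$ satisfies the hypothesis of Lemma 2.*
2. *If $N\gtrsim\kappa^4m\ln L\,\ln(mL/\delta)$, then $\|\mathcal Ux\|^2\ge\|x\|^2/2$ for all $x$.*

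*Proof of 1.* Let $x$ be supported in $J_b$, and put $t_b=T\max_{k\in J_b}\omega_k$. Then $G(x)u^i$ is a truncation of the convolution of $x$ with the first $t_b$ inputs. Let $\hat u^i(\theta)=\sum_{t\le t_b}u_t^ie^{\mathrm i\theta t}$. A Fourier transform on $2T$ points gives

$$\|\mathcal Ux\|^2\le\frac1T\max_\theta\Big\|\frac1N\sum_i\hat u^i(\theta)\hat u^i(\theta)^*\Big\|_{\rm op}\sum_k\|x_k\|_F^2.$$

The vectors $\hat u^i(\theta)/\sqrt{t_b}$ are independent over $i$, isotropic in $\mathbb C^m$ and $O(\kappa)$-sub-Gaussian. Bernstein's inequality on a net bounds the operator norm by $2t_b$, except with probability $\exp(O(m)-cN/\kappa^4)$ for an absolute $c>0$. Take a union bound over the $2T\ell$ pairs $(b,\theta)$. By Lemma 1, $t_b/T\asymp\omega_k$ on $J_b$, which proves the claim.

*Proof of 2.* The output rows decouple, so take $p=1$. For one rollout, define $X\succeq0$ by

$$\langle x',Xx\rangle=T^{-1}\langle G(x')u,G(x)u\rangle.$$

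Then $\mathbb EX=I$.

Let $x'$ be a normalized coordinate vector at lag $k$, so that $\|G(x')\|_{\rm op}^2=1/\omega_k$. We have $\langle x',Xx\rangle=u^\top Fu$, where

$$F=G(x')^\top G(x)/T,\qquad\|F\|_F^2\le\|x\|^2/(2L+1-k).$$

The diagonal $m\times m$ blocks of $F$ have rank at most one. The terms $u_t^\top F_{tt}u_t$ and $u_t^\top(F_{tt'}+F_{t't}^\top)u_{t'}$, for $t<t'$, are pairwise uncorrelated. Hence $\operatorname{Var}(u^\top Fu)\lesssim\kappa^4\|F\|_F^2$.

Summing over the coordinate vectors gives $\mathbb E\|(X-I)x\|^2\lesssim\kappa^4m\ln L\,\|x\|^2$. Apply (F4) to $N$ independent copies of $I-X$, with $a=N/2$. ∎

### B.3 Proof of Theorem 1

Every sequence has a nilpotent realization with at most $Tm$ states. We may therefore assume that $\mathsf D(n,r)\le\mathsf D(Tm,0)$.

**Candidates.** Consider the budgets $d=2^j\mathsf D(1,0)\le2\mathsf D(Tm,0)$, for $j\ge0$. Let $n_d$ be the largest integer with $\mathsf D(n_d,0)\le d$. Let $r_d\le n_d$ be the largest integer with $r_d\ln(1+L/r_d)\le d$. Then $\mathsf D(n_d,r_d)\le2d$, and $g\in\mathcal G(n_d,r_d)$ whenever $d\ge\mathsf D(n,r)$.

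Write $\mathcal K_d$ for the corresponding set, and put

$$t_d=d+\ln(1/\delta),\qquad\varepsilon_d=K_3\sigma\sqrt{t_d/(NT)}.$$

**Case 1: the condition of Lemma 3(2) holds.** Take $z$ to be the least-squares estimate of $g$, and take $\mathcal A=I$. On the event of that lemma, $z-g$ is conditionally $\sqrt2\sigma/\sqrt{NT}$-sub-Gaussian. By Lemma 2 and (F1), condition (1) holds for $(\mathcal K_d,\varepsilon_d)$ except with probability $2e^{-t_d}$.

**Case 2: otherwise.** Take $z=\bar y$ and $\mathcal A=\mathcal U$. Keep only the budgets with $K_4\kappa^4(d+\ln(L/\delta))\le N$, and return $0$ if there are none. For $K_2$ large enough, (2) ensures that Lemma 3(1) applies and that the least budget $d\ge\mathsf D(n,r)$ is kept.

Consider the process $X_x=\|G(x)u\|_2/\sqrt T$. It satisfies $\mathbb EX_x^2=\|x\|^2$ and $|X_x-X_{x'}|\le X_{x-x'}$. Also, $X_x^2$ is a sum of squares of sub-Gaussian variables. The triangle inequality bounds its sub-exponential norm by $O(\kappa^2\|x\|^2)$.

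Thus (F2) applies. Using Lemma 2 for the identity map and taking $K_4$ large, we get

$$\sup_{x\in\mathcal K_d}\big|\|\mathcal Ux\|^2-\|x\|^2\big|\le\frac1{64K_1^2}$$

except with probability $e^{-t_d}$. This gives the first part of (1), and also $\operatorname{rad}(\mathcal U\mathcal K_d)\lesssim1$.

On the event of Lemma 3(1), Lemma 2 gives $\mathsf w(\mathcal U\mathcal K_d)\lesssim\sqrt d$. Applying (F1) conditionally on the inputs gives the second part of (1), except with probability $2e^{-t_d}$.

**Selection.** The budgets double and start at $2$ or more, so $3\sum_de^{-t_d}\le\delta/2$. In either case, with probability at least $1-\delta$, condition (1) holds for every retained budget.

Let $\hat g_d$ be the output of Algorithm 1 for $(n_d,r_d,\varepsilon_d)$. Return $\hat g=\hat g_{\hat d}$, where $\hat d$ is the least retained budget such that

$$\|\hat g_{\hat d}-\hat g_d\|\le64K_1\varepsilon_d\qquad\text{for all retained }d\ge\hat d.$$

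Let $d_*$ be the least budget that is at least $\mathsf D(n,r)$, so that $d_*\le2\mathsf D(n,r)$. Proposition 3 gives $\|\hat g_d-g\|\le32K_1\varepsilon_d$ for all retained $d\ge d_*$. Hence $\hat d\le d_*$, and $\|\hat g-g\|\le96K_1\varepsilon_{d_*}$.

There are logarithmically many candidates, and each takes polynomial time by §3. ∎

### B.4 Proof of Theorem 2

The Kullback–Leibler divergence between the data laws under $g$ and $g'$ is $NT\|g-g'\|^2/(2\sigma^2)$. The class is closed under scaling. It suffices to prove the bound for each term of the rate separately.

**Confidence.** Compare $0$ with a stable first-order system at divergence $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. By the Bretagnolle–Huber inequality, every test errs with probability at least $\delta$ under one of the two. This gives the term $\ln(1/\delta)$. It also covers any term bounded by an absolute constant.

For the other terms we use Fano's inequality. Suppose that the class contains $e^H\ge16$ points whose pairwise distances are comparable. Scale them so that the largest divergence is $H/4$. Then, under one of these points, the squared error is $\gtrsim\sigma^2H/(NT)$ with probability at least $1/2$.

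**Dimensions.** Fix a diagonal $A$ with $n$ distinct entries in $(0,1)$, and take $B=\mathbf 1e_1^\top$. The map $C\mapsto g$ is injective by the Vandermonde determinant. The class therefore contains a subspace of dimension $np$, and likewise one of dimension $nm$. Packing their unit balls gives $H\gtrsim n(p+m)$.

For the remaining terms we use one input and one output. Suppose that $f_1,\dots,f_J$ satisfy $\|\sum_ja_jf_j\|\asymp\|a\|_2$, and that $J\ge8k$. The sparse Varshamov–Gilbert bound gives a family of $k$-subsets of $\{1,\dots,J\}$ with log-cardinality $\gtrsim k\ln(J/k)$ and pairwise symmetric differences of size at least $k/2$ (Massart, 2007, Lemma 4.10). Summing the $f_j$ over these subsets gives $H\gtrsim k\ln(J/k)$.

**Real poles.** Fix a large absolute integer $\Lambda$, and let $J=\lfloor\log_\Lambda L\rfloor$. For $1\le j\le J$, put $f_j(t)=\exp(-t/\Lambda^j)$. For $j<j'$,

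$$\|f_j\|^2\ge\tfrac12e^{-2}\Lambda^j,\qquad0\le\langle f_j,f_{j'}\rangle\le2\Lambda^j.$$

The normalized correlations are at most $4e^2\Lambda^{-|j-j'|/2}$. For $\Lambda$ large, the normalized Gram matrix thus has spectrum in $[1/2,3/2]$.

If $\ln L/n$ exceeds a large constant, taking $k=n$ gives the second term of $\mathsf D$. Otherwise that term is $O(n)$ and is already covered.

**Non-real poles.** For $1\le j\le L/2$, put $f_j(t)=L^{-1/2}\cos(2\pi jt/(L+1))$. These sequences have period $L+1$ and are orthogonal on $\{0,\dots,L\}$, where $\omega_t\ge1/2$. Hence $\|\sum_ja_jf_j\|\asymp\|a\|_2$. Each uses one conjugate pair of poles.

If $r\ge2$ and $L/r$ exceeds a large constant, taking $k=r/2$ gives the third term. Otherwise that term is $O(n)$ and is already covered. ∎

## C Related works

**Statistical analysis.** Sun et al. (2022) analyze Hankel nuclear norm regularization. Zheng et al. (2025) adapt to the order by singular value thresholding. The closest rate to ours is that of Lee (2022), who denoises a separate Hankel matrix at each dyadic scale. Our map $\mathcal R$ builds on his scale-by-scale averaging of anti-diagonals. Tu et al. (2024) study how many trajectories least squares needs to behave as it does on independent data.

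**Shift-invariant signals.** Autoconvolution of reproducing filters appears in Harchaoui et al. (2015), and motivates Step 3 of §A.2. The quantities $\|P_V\psi_\alpha\|_2^2$ are windowed versions of the Christoffel function used by Ostrovskii (2024). These works do not obtain a separate rate for real poles.

**Real spectrum.** Hazan et al. (2017) exploit real spectrum through a fixed low-dimensional basis, with guarantees that depend on norm bounds for the system. Gao et al. (2020) find a related iterated logarithm for monotone piecewise constant signals.

**Hankel methods.** Power-weighted Hankel operators and their link to rational approximation are classical (Peller, 2003). Alternating between Hankel structure and low rank goes back to Cadzow (1988). Alternating approximate projection with data fitting is in the spirit of Hegde et al. (2015). The selection rule in §B.3 is due to Lepski (1990).
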